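# A SHORT PROOF OF STRONG CONVERGENCE OF THE VISCOSITY–PARALLEL METHOD FOR MIXED EQUILIBRIUM PROBLEMS AND STRICT PSEUDO-CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a corrected form of the theorem of Jitpeera, Inchan and Kumam (2011) on a mixed equilibrium problem and finitely many strict pseudo-contractions in a Hilbert space. The printed statement is false, because it lets the weight of a mapping vanish too quickly. The original proof tacitly keeps these weights away from zero. We assume only that the viscosity step divided by each weight tends to zero, and we show that this is necessary for a general theorem whenever these ratios have limits. All conditions on differences of consecutive parameters are dropped. The proof consists of one descent inequality and one weak compactness argument, and uses no auxiliary lemma on real sequences.

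AMS Mathematics Subject Classification: 47H09, 47H05, 47J25.

*Key words and phrases:* strict pseudo-contraction, mixed equilibrium problem, viscosity method, parallel method.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For $0\le k<1$, a mapping $T:C\to C$ is a *$k$-strict pseudo-contraction* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\quad \forall x,y\in C. \tag{1}$$

Its fixed point set is written $\operatorname{Fix}(T)$. Given $F:C\times C\to\mathbb R$ and a proper function $\varphi:C\to\mathbb R\cup\{+\infty\}$, the *mixed equilibrium problem* asks for a point of

$$MEP(F,\varphi)=\{x\in C: F(x,y)+\varphi(y)\ge\varphi(x),\ \forall y\in C\}.$$

A bounded linear operator $A$ on $H$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x\in H$.

In 2007, S. Takahashi and W. Takahashi [20] used Moudafi's viscosity method [14] to find a solution of an equilibrium problem that is also fixed by a nonexpansive mapping. Plubtieng and Punpaeng [17] added a strongly positive operator, as in Marino and Xu [12]. Liu [10] then treated one strict pseudo-contraction, and Peng, Liou and Yao [15] treated a finite family in parallel.

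In 2011, Jitpeera, Inchan and Kumam [9] combined these methods. For $k_i$-strict pseudo-contractions $T_1,\dots,T_N$, a contraction $f$ and $x_1\in H$, their scheme is

$$\begin{aligned}
&F(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
&y_n=\gamma_nu_n+(1-\gamma_n)\sum_{i=1}^N\eta_i^{(n)}T_iu_n,\\
&x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)y_n.
\end{aligned}\tag{2}$$

Here and below, $u_n\in C$, $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $r_n>0$, $\eta_i^{(n)}>0$, $\sum_i\eta_i^{(n)}=1$ and $k=\max_ik_i$. Theorem 1 of [9] asserts strong convergence to a common solution under the following conditions on the parameters:

- (C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C3) $\liminf r_n>0$ and $r_{n+1}-r_n\to0$;
- (C4) $\eta_i^{(n+1)}-\eta_i^{(n)}\to0$ for each $i$;
- (C5) $k\le a<\gamma_n<b\le1$ for some $a,b$, and $\gamma_{n+1}-\gamma_n\to0$.

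These conditions are not sufficient (see Example 1). The proof in [9] also uses $\limsup\gamma_n<1$, to obtain its formula (26), and $\liminf_n\eta_i^{(n)}>0$, just before its formula (29). We replace these two tacit assumptions by the weaker condition

- (W) $\alpha_n/\lambda_i^{(n)}\to0$ for each $i$, where $\lambda_i^{(n)}:=(1-\gamma_n)\eta_i^{(n)}$.

Of (C3)–(C5) we keep only $\liminf r_n>0$ and $k\le\gamma_n<1$.

The proof in [9] compares consecutive iterates and applies Suzuki's lemma [19] to get $x_{n+1}-x_n\to0$. It then identifies the weak cluster points and concludes with Xu's lemma [22]. A shorter route for schemes of this kind is due to Maingé [11]. It distinguishes whether or not the distance to the solution is eventually monotone, and constructs special indices when it is not. This technique underlies the lemma of Saejung and Yotkaew [18] and the general theorem of Aoyama and Kohsaka [2]. A recent variant, based on level crossings, is [3, Lemma 3.1].

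Closest to our argument is a device that we recall from Yao, Liou and Postolache [23]. There the residual divided by $\alpha_n$ is kept in the error term of Xu's lemma. The upper limit of that term is shown to be finite, and is then evaluated along a subsequence.

We also measure the residual against $\alpha_n$, but we go directly to the inequality

$$\|x_{n+1}-z\|^2-\varepsilon\le(1-\mu\alpha_n)\big(\|x_n-z\|^2-\varepsilon\big),$$

where $z$ is the expected limit and $\mu>0$ is a constant. At the indices where it fails, the squared residual is $O(\alpha_n)$, and weak compactness shows that there are only finitely many such indices. Iterating the inequality finishes the proof.

## 2. Preliminary

We write $\rightharpoonup$ for weak convergence. The projection onto a nonempty closed convex set $K$ is characterized by

$$p=P_Kx\iff p\in K\ \text{ and }\ \langle x-p,y-p\rangle\le0,\quad\forall y\in K. \tag{3}$$

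Put $B_i=I-T_i$. Expanding (1) and using $k_i\le k$ gives the inequality of Browder and Petryshyn [4]:

$$(1-k)\|B_ix-B_iy\|^2\le2\langle B_ix-B_iy,x-y\rangle,\quad\forall x,y\in C. \tag{4}$$

In this section $\varphi$ is proper, convex and lower semicontinuous, and $F$ satisfies:

- (A1) $F(x,x)=0$ for $x\in C$;
- (A2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;
- (A3) $F(\cdot,y)$ is weakly upper semicontinuous for $y\in C$;
- (A4) $F(x,\cdot)$ is convex for $x\in C$.

In particular, $\varphi-F(\cdot,y)$ is weakly lower semicontinuous on $C$. Condition (A5) of [9], the lower semicontinuity of $F(x,\cdot)$, is not needed. As in [9], we also assume one of the following:

- (B1) for all $x\in H$ and $r>0$ there are a bounded set $D_x\subseteq C$ and a point $y_x\in C$ such that $F(u,y_x)+\varphi(y_x)+\frac1r\langle y_x-u,u-x\rangle<\varphi(u)$ for all $u\in C\setminus D_x$;
- (B2) $C$ is bounded.

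Apart from basic Hilbert space theory and Banach's contraction principle, we quote only the next result. It serves only to show that $u_n$ exists.

**Lemma 1** (Fan [7])**.** *Let $Y$ be a nonempty subset of a Hausdorff topological vector space. Let $K(y)$, $y\in Y$, be closed sets, at least one of them compact. If $\operatorname{conv}\{y_1,\dots,y_m\}\subseteq\bigcup_jK(y_j)$ for all $y_1,\dots,y_m\in Y$, then $\bigcap_{y\in Y}K(y)\ne\emptyset$.*

The next two lemmas collect known facts (see [5, 6, 13, 16]). We prove them so that the paper is self-contained.

**Lemma 2.** *For $x\in H$ and $r>0$ there is exactly one point $u=J_rx\in C$ such that*

$$\varphi(u)-F(u,y)+\tfrac1r\langle u-y,u-x\rangle\le\varphi(y),\quad\forall y\in C. \tag{5}$$

*Moreover,*

$$\langle x-J_rx,J_rx-p\rangle\ge0,\quad\forall p\in MEP(F,\varphi). \tag{6}$$

*Proof.* For $y\in\operatorname{dom}\varphi$, let $K(y)$ be the set of $u\in C$ satisfying the inequality in (5). It is weakly closed, since the left side is weakly lower semicontinuous in $u$.

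Suppose that a convex combination $u=\sum_jt_jy_j$ of points of $\operatorname{dom}\varphi$ lies in no $K(y_j)$. Averaging the reversed inequalities gives
$$\varphi(u)-\sum_jt_jF(u,y_j)>\sum_jt_j\varphi(y_j)\ge\varphi(u),$$
contrary to (A1) and (A4). If $C$ is bounded, so is every $K(y)$. Otherwise (B1) forces $y_x\in\operatorname{dom}\varphi$ and $K(y_x)\subseteq D_x$. Lemma 1, in the weak topology, now gives a solution of (5).

Let $u,u'$ solve (5) for $x,x'$ respectively. Both lie in $\operatorname{dom}\varphi$. Test each inequality at the other solution, add, and use (A2) to get
$$\langle(x-u)-(x'-u'),u-u'\rangle\ge0.$$
The choice $x'=x$ gives uniqueness, and the choice $x'=u'=p$ gives (6). $\square$

**Lemma 3.** *Let $\Theta=MEP(F,\varphi)\cap\bigcap_{i=1}^N\operatorname{Fix}(T_i)$.*

(i) *$\Theta$ is closed and convex.*

(ii) *Let $u_n=J_{r_n}x_n$ with $\liminf r_n>0$. If $u_n\rightharpoonup w$, $x_n-u_n\to0$ and $B_iu_n\to0$ for each $i$, then $w\in\Theta$.*

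*Proof.* (i) We have
$$\begin{aligned}
\operatorname{Fix}(T_i)&=\{p\in C:(1-k)\|B_ix\|^2\le2\langle B_ix,x-p\rangle,\ \forall x\in C\},\\
MEP(F,\varphi)&=\{p\in C:\langle x-J_1x,J_1x-p\rangle\ge0,\ \forall x\in C\}.
\end{aligned}$$
Indeed, (4) and (6) give the inclusions from left to right, and $x=p$ gives the converse ones. All the inequalities are affine in $p$, so these sets are closed and convex.

(ii) Since $C$ is weakly closed, $w\in C$. Taking lower limits in (5) gives $\varphi(w)-F(w,y)\le\varphi(y)$ for all $y\in C$. By (4),
$$(1-k)\|B_iu_n-B_iw\|^2\le2\langle B_iu_n-B_iw,u_n-w\rangle\to0,$$
so $B_iw=0$. $\square$

## 3. Strong convergence theorem

**Theorem 1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $F$ satisfy (A1)–(A4), let $\varphi$ be proper, convex and lower semicontinuous, and assume (B1) or (B2). For $1\le i\le N$, let $T_i:C\to C$ be a $k_i$-strict pseudo-contraction, put $k=\max_ik_i$, and suppose that*
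$$\Theta=MEP(F,\varphi)\cap\bigcap_{i=1}^N\operatorname{Fix}(T_i)\ne\emptyset.$$
*Let $f:H\to H$ be a contraction with coefficient $\alpha\in(0,1)$, let $A$ be a strongly positive bounded linear operator with coefficient $\bar\gamma$, and let $0<\gamma<\bar\gamma/\alpha$. Assume (C1), (C2), (W), $\liminf r_n>0$ and $k\le\gamma_n<1$.*

*Then, for every $x_1\in H$, the sequences $\{x_n\}$ and $\{u_n\}$ in (2) are well defined and converge strongly to the unique $z\in\Theta$ such that*

$$\langle(A-\gamma f)z,x-z\rangle\ge0,\quad\forall x\in\Theta. \tag{7}$$

*Equivalently, $z=P_\Theta(I-A+\gamma f)z$. If $A$ is self-adjoint and $\gamma f$ has a potential $h$, then $z$ is the unique minimizer of $\frac12\langle Ax,x\rangle-h(x)$ on $\Theta$.*

*Proof.* By Lemma 2 the scheme is well defined, with $u_n=J_{r_n}x_n$. Put $G=A-\gamma f$ and $\mu=(\bar\gamma-\gamma\alpha)/2>0$. Then

$$\langle Gx-Gy,x-y\rangle\ge2\mu\|x-y\|^2,\quad\forall x,y\in H. \tag{8}$$

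Choose $\tau>0$ with $\tau\bar\gamma<1$ and $\tau\|A\|^2\le2\mu$. For $0\le t\le\tau$ we have $\|I-tA\|^2\le1-2t\bar\gamma+t^2\|A\|^2\le(1-t(\bar\gamma-\mu))^2$, and so

$$\|I-tA\|\le1-t(\gamma\alpha+\mu). \tag{9}$$

Hence $P_\Theta(I-\tau G)$, which is defined by Lemma 3(i), is a contraction. By (3), for every $t>0$ the fixed points of $P_\Theta(I-tG)$ are exactly the solutions of (7). Thus $z$ exists, is unique, and is characterized by $z=P_\Theta(I-G)z$. The function in the last assertion has gradient $G$ and is strictly convex by (8), so (7) characterizes its minimizer.

After discarding finitely many terms, we may assume that $\alpha_n\le\tau(1-\beta_n)$ and $\beta_n(1-\beta_n)\ge c>0$ for all $n$. In particular $\mu\alpha_n<1$. Write $s_n=\|x_n-z\|$.

**Step 1. The descent inequality.** Set
$$d_n=2\langle x_n-y_n,x_n-z\rangle,\qquad e_n=(1-k)\sum_i\lambda_i^{(n)}\|B_iu_n\|^2.$$
We have $u_n-y_n=\sum_i\lambda_i^{(n)}B_iu_n$ and $\sum_i\lambda_i^{(n)}=1-\gamma_n\le1-k$. The Cauchy–Schwarz inequality and (4), with $B_iz=0$, therefore give
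$$\|u_n-y_n\|^2\le e_n\le2\langle u_n-y_n,u_n-z\rangle.$$
Expanding about $u_n$ and using (6), we obtain

$$\begin{aligned}
s_n^2-\|y_n-z\|^2&=\|x_n-u_n\|^2+2\langle x_n-u_n,u_n-z\rangle+2\langle u_n-y_n,u_n-z\rangle-\|u_n-y_n\|^2\\
&\ge\|x_n-u_n\|^2+\big(e_n-\|u_n-y_n\|^2\big)\ge0.
\end{aligned}\tag{10}$$

Adding $\|x_n-y_n\|^2$ turns the left side into $d_n$. Since the term in parentheses is nonnegative and $\|u_n-y_n\|^2\le2\|x_n-u_n\|^2+2\|x_n-y_n\|^2$, it follows that

$$\|x_n-u_n\|^2+\|x_n-y_n\|^2\le d_n,\qquad e_n\le2d_n. \tag{11}$$

With $g_n=Ay_n-\gamma f(x_n)$, the last line of (2) reads

$$x_{n+1}+\alpha_ng_n=x_n-(1-\beta_n)(x_n-y_n). \tag{12}$$

Subtract $z$, take squared norms, and drop $\alpha_n^2\|g_n\|^2$ on the left. By (11),

$$s_{n+1}^2+2\alpha_n\langle g_n,x_{n+1}-z\rangle\le s_n^2-(1-\beta_n)d_n+(1-\beta_n)^2d_n\le s_n^2-c\,d_n. \tag{13}$$

**Step 2. Boundedness.** As in [9, 12], write
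$$x_{n+1}-z=\beta_n(x_n-z)+((1-\beta_n)I-\alpha_nA)(y_n-z)+\alpha_n\gamma(f(x_n)-f(z))-\alpha_nGz.$$
By (10), $\|y_n-z\|\le s_n$. So (9), with $t=\alpha_n/(1-\beta_n)$, gives
$$s_{n+1}\le(1-\mu\alpha_n)s_n+\alpha_n\|Gz\|\le\max\{s_n,\|Gz\|/\mu\}.$$
Hence $\{x_n\}$, $\{y_n\}$ and $\{g_n\}$ are bounded.

**Step 3. Convergence.** Fix $\varepsilon>0$. We claim that, for all large $n$,

$$s_{n+1}^2-\varepsilon\le(1-\mu\alpha_n)(s_n^2-\varepsilon). \tag{14}$$

Suppose that (14) fails on an infinite set $M$ of indices. By (13),

$$c\,d_n+2\alpha_n\langle g_n,x_{n+1}-z\rangle<\mu\alpha_n(s_n^2-\varepsilon),\quad\forall n\in M. \tag{15}$$

Shrinking $M$, we may assume that $x_n\rightharpoonup w$ along $M$. Until the claim is proved, all limits are taken along $M$.

Since $d_n\ge0$, (15) and Step 2 show that $\alpha_n>0$ and $d_n=O(\alpha_n)$ on $M$. Then (11), (C1) and (W) give
$$x_n-u_n\to0,\qquad x_n-y_n\to0,\qquad\|B_iu_n\|^2\le\frac{2d_n}{(1-k)\lambda_i^{(n)}}\to0.$$
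By Lemma 3(ii), $w\in\Theta$, so $\langle Gz,w-z\rangle\ge0$ by (7). Also $x_{n+1}-x_n\to0$ by (12), and $g_n-Gx_n=A(y_n-x_n)\to0$. Hence, by (8),
$$\begin{aligned}
\langle g_n,x_{n+1}-z\rangle&=\langle Gx_n-Gz,x_n-z\rangle+\langle Gz,w-z\rangle+o(1)\\
&\ge2\mu s_n^2+o(1).
\end{aligned}$$
Dropping $c\,d_n$ from (15) and dividing by $\alpha_n$ now gives $3\mu s_n^2+\mu\varepsilon\le o(1)$, which is impossible. This proves the claim.

Let (14) hold for all $n\ge m$. Since $\sum_n\alpha_n=\infty$,
$$s_{n+1}^2-\varepsilon\le(s_m^2-\varepsilon)\prod_{j=m}^n(1-\mu\alpha_j)\to0\quad(n\to\infty).$$
Thus $\limsup s_n^2\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to z$. Finally, (6) gives $\|u_n-z\|\le s_n$, so $u_n\to z$. $\square$

The first corollary is the theorem of [9] with its two tacit assumptions written out.

**Corollary 1.** *Let $C,F,\varphi,T_i,f,A,\gamma$ be as in Theorem 1. Assume (C1)–(C5), $\limsup\gamma_n<1$, and $\liminf_n\eta_i^{(n)}>0$ for each $i$. Then the conclusions of Theorem 1 hold.*

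*Proof.* Here $\liminf_n\lambda_i^{(n)}>0$, so (C1) implies (W). $\square$

The second concerns the scheme of Peng, Liou and Yao [15].

**Corollary 2.** *Under the assumptions of Theorem 1 with $A=I$ and $\gamma=1$, both sequences converge strongly to the point $z=P_\Theta f(z)$. If $f$ has the constant value $u$, the limit is $P_\Theta u$.*

*Proof.* In this case $I-A+\gamma f=f$. $\square$

We now show that (W) cannot be omitted.

**Proposition 1.** *Let the parameters satisfy (C1), and suppose that $\lambda_j^{(n)}\le L\alpha_n$ for some $j$, some constant $L$ and all large $n$. Then there are $H,C,F,\varphi,T_i,f,A,\gamma$ as in Theorem 1, with any prescribed $k_i\in[0,1)$, such that no sequence $\{x_n\}$ generated by (2) converges to a point of $\Theta$.*

*Proof.* Take $H=C=\mathbb R$, $F=0$, $\varphi=0$, $A=I$, $\bar\gamma=\gamma=1$, $f\equiv1$ and $\alpha=1/2$. Condition (B1) holds with $y_x=x$ and $D_x=\{x\}$. Let $T_j=0$, and let $T_i=I$ for $i\ne j$. Then $\Theta=\{0\}$, $u_n=x_n$ and $y_n=(1-\lambda_j^{(n)})x_n$. For large $n$,
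$$x_{n+1}-x_n=\alpha_n(1-x_n)-(1-\beta_n-\alpha_n)\lambda_j^{(n)}x_n\ge\alpha_n\big(1-(1+L)|x_n|\big).$$
If $x_n\to0$, then eventually $x_{n+1}-x_n\ge\alpha_n/2$. By (C1) this forces $x_n\to\infty$, a contradiction. $\square$

**Example 1.** Let $\alpha_n=1/(n+1)$, $\beta_n=1/2$, $r_n=1$ and $k_i=a=1/4$. Consider either of the following choices:

- $N=2$, $\gamma_n=1/2$, $b=3/4$, $\eta_1^{(n)}=\alpha_n$, $\eta_2^{(n)}=1-\alpha_n$;
- $N=1$, $\gamma_n=1-\alpha_n$, $b=1$, $\eta_1^{(n)}=1$.

Both satisfy (C1)–(C5) and $\lambda_1^{(n)}\le\alpha_n$. By Proposition 1, Theorem 1 of [9] is false as printed, and neither of its two tacit assumptions repairs it alone.

**Remark.**

(1) Suppose that the parameters satisfy the conditions of Theorem 1 other than (W), and that each ratio $\alpha_n/\lambda_i^{(n)}$ has a limit in $[0,\infty]$. By Theorem 1 and Proposition 1, the conclusion holds for all admissible data if and only if (W) holds.

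(2) Failures of a similar kind are known for Halpern-type schemes. Wang [21] gave a counterexample in which an averaging parameter tends to $1$. In [8, Theorem 3] and [1, Theorem 4.1], a mapping whose weight is $o(\alpha_n)$ has no influence on the limit.

(3) The proof of Theorem 1 never compares the operators or parameters of two different steps, which is why the difference conditions in (C3)–(C5) disappear. It uses neither Suzuki's lemma nor Opial's condition, and it forms no limit of the averaged mappings. Unlike arguments based on [11, 18], it needs no monotonicity alternative and no lemma that selects indices. Unlike the device recalled from [23], it needs no preliminary bound on an upper limit. Of Xu's lemma, only the fact that $\prod_j(1-\mu\alpha_j)=0$ remains.
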